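# Sparse canonical correlation analysis at the optimal ℓ₁ rate without eigenvalue conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mai and Zhang (2019) proved that their penalized least squares criterion for sparse canonical correlation analysis has a local minimizer with squared angular error of order $\tau^2\sqrt{\log(p+q)/n}$, where $\tau$ bounds the $\ell_1$ norms of the canonical directions. We show that their iteration, with a smaller penalty and a new initial value, computes estimates whose squared prediction error has the minimax order $\tau\sqrt{\log(p+q)/n}$. The covariance matrices may be singular and may have unbounded eigenvalues. Canonical pairs that are not being estimated may be dense. In time polynomial in $n$ and $(p+q)^m$, the procedure needs of order $\tau_X^2\tau_Y^2\log(p+q)/m$ observations, where $\tau_X,\tau_Y$ are the $\ell_1$ bounds for the two sets of variables. A lower bound for low-degree polynomials matches this sample size, including the logarithm. The error bound also holds, up to a power of $\log n$, when only the individual variables are sub-Gaussian.

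**KEYWORDS:** canonical correlation analysis, lasso, low-degree polynomials, minimax rate, semidefinite programming

## 1 | INTRODUCTION

Many studies record two large sets of variables on the same subjects and ask how the sets are related. The variables within a set, such as expression levels or genotypes, are often strongly dependent. A theory for such data should assume as little as possible about this dependence.

For random vectors $Y\in\mathbb R^q$ and $X\in\mathbb R^p$, canonical correlation analysis (CCA) seeks pairs $(\alpha_k^*,\beta_k^*)$ that successively maximize the correlation $\rho_k$ between $Y^{\mathrm T}\alpha_k^*$ and $X^{\mathrm T}\beta_k^*$. When $p$ and $q$ exceed the sample size $n$, one assumes that the leading $K$ pairs are sparse. Sparsity may be measured by the numbers $s_Y,s_X$ of nonzero entries, or by bounds $\tau_Y,\tau_X$ on the $\ell_1$ norms. Put $\tau=\max(\tau_X,\tau_Y)$.

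Mai and Zhang (2019) estimate the pairs one at a time by alternating lasso regressions. Their Theorem 1 concerns a model with exactly $K$ nonzero canonical correlations and a penalty of order $\tau\epsilon$, where $\epsilon\gtrsim\sqrt{\log(p+q)/n}$. It states that some local minimizer has squared sine errors of order $\tau^2\epsilon$. It does not show that the algorithm finds this minimizer.

Sharper rates are known under other restrictions. Gao et al. (2015) found the minimax rates over weak $\ell_r$ balls, using exhaustive search and assuming that the eigenvalues of the covariance matrices are bounded above and below. Chen et al. (2013) gave an efficient method when the precision matrices can be estimated. For unstructured covariances, the benchmark is the convex procedure of Gao et al. (2017). It is rate optimal if the eigenvalues are bounded, every pair with nonzero correlation is exactly sparse, and $n\gtrsim s_Xs_Y\log(p+q)/\rho_K^2$. Wu et al. (2025) gave a faster method with a larger error bound in the same model.

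The methods of Tan et al. (2018), Guan (2022) and Gao and Ma (2023) allow the remaining pairs to be dense. They assume exact sparsity and bounded eigenvalues, and their initial values need $n\gtrsim(s_X+s_Y)^2\log(p+q)$. Laha and Mukherjee (2021) and Xu et al. (2026) reduce the sample size in certain regimes when the marginal covariances are known.

We keep the criterion and the iteration of Mai and Zhang (2019), and strengthen their theorem in four ways. First, the bound concerns the computed output, and it improves from $\tau^2\epsilon$ to the optimal order $\tau\epsilon$. Second, it needs no eigenvalue or restricted eigenvalue condition, and no sparsity beyond the $K$th pair. To our knowledge, no polynomial-time method was known to reach this rate with unknown, unstructured covariances, even with bounded eigenvalues. Third, the sample size depends on the product of the two sparsity levels, even when dense pairs are present. Finally, this sample size can be divided by an integer $m$ at a computational cost polynomial in $n$ and $(p+q)^m$.

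Several ideas come from earlier work. Our initial value builds on the semidefinite relaxations of Vu et al. (2013) and Tan et al. (2018), and on Maurey's sampling argument (Pisier, 1981). Trading time for sample size by enumerating small sets of variables was developed for sparse principal components by Ding et al. (2019), Holtzman et al. (2020) and Novikov (2023). Our treatment of stationary points follows the usual lasso inequality (Bickel et al., 2009; Loh and Wainwright, 2015).

Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supporting information that follows the references.

## 2 | METHOD

### 2.1 | Formulation

We observe $n\ge3$ independent copies of a mean-zero vector $Z=(Y^{\mathrm T},X^{\mathrm T})^{\mathrm T}$ with covariance $\Sigma$. The data matrices are $\mathbf Y$ and $\mathbf X$, and $\widehat\Sigma=n^{-1}\sum_iZ_iZ_i^{\mathrm T}$. Write
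$$\langle u,v\rangle=u^{\mathrm T}\Sigma v,\qquad \langle u,v\rangle_n=u^{\mathrm T}\widehat\Sigma v,$$
with seminorms $\|\cdot\|$ and $\|\cdot\|_n$. The letters $a,\alpha$ denote coefficients for $Y$, and $b,\beta$ denote coefficients for $X$. They are padded with zeros when needed, so that $\langle a,b\rangle=a^{\mathrm T}\Sigma_{YX}b$.

The canonical directions form two systems $\{\alpha_l^*\}$ and $\{\beta_l^*\}$, each orthonormal for $\langle\cdot,\cdot\rangle$, such that
$$\langle a,b\rangle=\sum_l\rho_l\langle a,\alpha_l^*\rangle\langle\beta_l^*,b\rangle,\qquad 1\ge\rho_1\ge\rho_2\ge\cdots\ge0.\tag{1}$$
We set $\rho_l=0$ beyond the rank of $\Sigma_{YX}$. If a covariance matrix is singular, any coefficient vector that represents the canonical variate may be used. Accuracy is measured by the prediction error
$$\mathrm{Err}_k=\min_{\chi=\pm1}\big\{\|\widehat\alpha_k-\chi\alpha_k^*\|^2+\|\widehat\beta_k-\chi\beta_k^*\|^2\big\}.$$

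Given the first $k-1$ estimated pairs, let $\widehat\rho_l=\langle\widehat\alpha_l,\widehat\beta_l\rangle_n$ and
$$S_k(a,b)=\langle a,b\rangle_n-\sum_{l<k}\widehat\rho_l\langle a,\widehat\alpha_l\rangle_n\langle\widehat\beta_l,b\rangle_n=a^{\mathrm T}\mathbf S_kb.$$
With a common tuning parameter $\lambda$, problem (3) of Mai and Zhang (2019) is equivalent to maximizing
$$f_k(\alpha,\beta)=S_k(\alpha,\beta)-\lambda\|\alpha\|_1-\lambda\|\beta\|_1\quad\text{subject to }\|\alpha\|_n=\|\beta\|_n=1.\tag{2}$$

### 2.2 | Algorithm

We use their iteration with an explicit stopping rule. Every step uses the whole sample.

**Algorithm 1.** For $k=1,2,\ldots$:

1. Compute $(\alpha^{(0)},\beta^{(0)})$ as in Section 2.3.
2. For $t=1,2,\ldots$, solve
$$\check\beta\in\arg\min_b\big\{\tfrac12\|b\|_n^2-S_k(\alpha^{(t-1)},b)+\lambda\|b\|_1\big\}\tag{3}$$
and set $\beta^{(t)}=\check\beta/\|\check\beta\|_n$. Obtain $\alpha^{(t)}$ from $\beta^{(t)}$ in the same way.
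3. Stop when $\|\alpha^{(t)}-\alpha^{(t-1)}\|_n^2\le1/n$, and return $(\widehat\alpha_k,\widehat\beta_k)=(\alpha^{(t)},\beta^{(t)})$.

Problem (3) is a lasso regression on $\mathbf X$. The next lemma quantifies the monotonicity noted by Mai and Zhang (2019).

**Lemma 1.** *Let $\|\alpha\|_n=\|\beta\|_n=1$ and $f_k(\alpha,\beta)>0$. Let $\check\beta$ solve (3) at $\alpha$. Then $\|\check\beta\|_n\ge f_k(\alpha,\beta)$, and $\beta^+=\check\beta/\|\check\beta\|_n$ satisfies*
$$f_k(\alpha,\beta^+)-f_k(\alpha,\beta)\ge\tfrac12\|\check\beta\|_n\|\beta^+-\beta\|_n^2.$$
*The same holds for the update of $\alpha$.*

### 2.3 | Initialization

Fix an integer $m\ge1$. Let $D_Y$ be the matrix with columns
$$v/(m+\|v\|_n^2)^{1/2},\qquad v\in\mathbb Z^q,\quad\|v\|_1\le m,$$
and define $D_X$ likewise. There are at most $(2q+1)^m$ and $(2p+1)^m$ columns. Each has $\ell_1$ norm at most $\sqrt m$ and sample seminorm at most one. Expressing a canonical direction in these columns reduces its $\ell_1$ bound by a factor of order $\sqrt m$. The enlarged design is singular, which our analysis allows.

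For $\iota\in\{0,1\}$ and a positive semidefinite matrix $M$ with blocks $M_{YY},M_{YX},M_{XY},M_{XX}$, put
$$P(M)=\sqrt m\,\big(\|M_{XY}\|_1+\|M_{YY}\|_1+\iota\|M_{XX}\|_1\big),$$
where the norms are entrywise. Find a feasible point within $\lambda$ of the optimal value of
$$\begin{aligned}&\max_{M\succeq0}\ \operatorname{tr}(D_Y^{\mathrm T}\mathbf S_kD_XM_{XY})-\lambda P(M)\\&\text{s.t. }\operatorname{tr}(D_Y^{\mathrm T}\widehat\Sigma_{YY}D_YM_{YY})\le1,\quad\operatorname{tr}(D_X^{\mathrm T}\widehat\Sigma_{XX}D_XM_{XX})\le1,\quad\operatorname{tr}M\le n.\end{aligned}\tag{4}$$
Let $e$ be a leading unit eigenvector of $n^{-1}\mathbf YD_YM_{YY}D_Y^{\mathrm T}\mathbf Y^{\mathrm T}$, and set
$$g=n^{-1/2}D_Y^{\mathrm T}\mathbf Y^{\mathrm T}e,\qquad a_0=D_YM_{YY}g,\qquad b_0=D_XM_{XY}g.\tag{5}$$
This gives a candidate $(a_0/\|a_0\|_n,\,b_0/\|b_0\|_n)$, which is discarded if a denominator vanishes.

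Do this for both values of $\iota$, and again with $X$ and $Y$ exchanged. The initial value is the candidate with the largest $f_k$. The choice $\iota=0$ leaves one diagonal block unpenalized, and this is what yields the product $\tau_X\tau_Y$ below.

These are bounded semidefinite programs, and their cost is polynomial in $n$ and $(p+q)^m$. The only inputs are $\lambda$ and $m$, and the solutions remain nested in $k$.

## 3 | THEORIES

We use the following conditions.

**(A1)** Every coordinate of $Z$ has variance at most one. For some $\sigma\ge1$, one of the following holds:

- **(a)** $E\exp\{(w^{\mathrm T}Z)^2/\sigma^2\}\le2$ whenever $\|w\|\le1$.
- **(b)** $E\exp(Z_j^2/\sigma^2)\le2$ for every coordinate $j$.

**(A2)** For $k\le K$, $\|\alpha_k^*\|_1\le\tau_Y$ and $\|\beta_k^*\|_1\le\tau_X$, where $\tau_X,\tau_Y\ge\sqrt m$. Under (A1b) we take $\tau_X=\tau_Y$.

**(A3)** For $k\le K$, $\rho_k-\rho_{k+1}\ge\Delta>0$.

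The tail condition (A1a) holds with $\sigma=2$ for every Gaussian law. Condition (A1b) covers bounded variables with arbitrary dependence. Define
$$\Gamma=1+\sum_{l<K}\rho_l/\Delta.$$
Thus $\Gamma\ge K$, and $\Gamma=1$ when $K=1$. All parameters may vary with $n$.

**Theorem 1.** *There are numerical constants $C_0,C,c>0$ with the following property. Assume (A1)–(A3) and let $\epsilon\ge\sqrt{\log(p+q)/n}$. Take $\lambda=C_0\sigma^2\epsilon$ under (A1a), and $\lambda=C_0\sigma^2(\log n)^{3/2}\epsilon$ under (A1b). Suppose that*
$$\lambda\tau_X\tau_Y\le c\sqrt m\,\Delta,\qquad\Gamma^2\lambda\tau\le c\Delta.\tag{6}$$
*With probability at least $1-\exp(-n\epsilon^2)$, the following statements hold for all $k\le K$.*

1. *Algorithm 1 is well defined and stops after at most $1+8n/\Delta$ iterations. Its output satisfies $\|\widehat\alpha_k\|_1+\|\widehat\beta_k\|_1\le5\tau$ and*
$$\mathrm{Err}_k\le8\lambda\tau/\Delta.\tag{7}$$

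2. *Let $R_k(s)$ be the $\ell_1$ norm of $(\alpha_k^*,\beta_k^*)$ after removing its $s$ entries of largest magnitude. If also $\Sigma_{XX},\Sigma_{YY}\succeq\kappa I$ with $\kappa>0$, then for every $s$,*
$$\mathrm{Err}_k\le C\left\{\frac{\lambda^2(s/\kappa+\Gamma^2\tau^2)}{\Delta^2}+\frac{\lambda R_k(s)}{\Delta}\right\}.\tag{8}$$

The smallest permitted $\epsilon$ gives the following rates.

**Corollary 1.** *Assume (A1a), (A2) and (A3), and take $\lambda=C_0\sigma^2\sqrt{\log(p+q)/n}$. There is a constant $C'$, depending only on $\sigma$ and $\Gamma$, such that if*
$$n\ge C'\,\frac{\tau_X^2\tau_Y^2\log(p+q)}{m\Delta^2},\tag{9}$$
*then with probability at least $1-(p+q)^{-1}$,*
$$\max_{k\le K}\mathrm{Err}_k\le C'\,\frac{\tau}{\Delta}\sqrt{\frac{\log(p+q)}n}.$$
*Suppose further that $\Sigma_{XX},\Sigma_{YY}\succeq\kappa I$, that $\alpha_k^*$ and $\beta_k^*$ have at most $s_Y$ and $s_X$ nonzero entries for $k\le K$, and that $m\le\min(s_X,s_Y)$. Then one may take $\tau_X^2=s_X/\kappa$ and $\tau_Y^2=s_Y/\kappa$ in (9), and on the same event*
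$$\max_{k\le K}\mathrm{Err}_k\le C'\,\frac{(s_X+s_Y)\log(p+q)}{n\kappa\Delta^2}.$$

The squared sine of the Euclidean angle between $\widehat\alpha_k$ and $\alpha_k^*$ is at most $\mathrm{Err}_k$ times the condition number of $\Sigma_{YY}$, and likewise for $\widehat\beta_k$. For bounded condition numbers, Corollary 1 therefore gains a factor $\tau$ over the bound of Mai and Zhang (2019) in their own loss. For example, fix $K$ and $\Delta$, and let $n\asymp\tau^4\log(p+q)$ with $\tau\to\infty$. Their bound does not tend to zero. Ours is $O(1/\tau)$, and it is attained in polynomial time with a fixed $m$.

Under exact sparsity with fixed $\kappa$ and $\Gamma$, condition (9) is that of Gao et al. (2017) divided by $m$. It needs neither an upper bound on the eigenvalues nor $\rho_{K+1}=0$.

We next consider optimality. Let $\mathcal P$ consist of the centered Gaussian laws with identity marginal covariances and $\Sigma_{YX}=\Delta\alpha\beta^{\mathrm T}$. Here $0<\Delta\le1/2$, and $\alpha,\beta$ are unit vectors with $\|\alpha\|_1\le\tau_Y$ and $\|\beta\|_1\le\tau_X$. Let $P_0$ be the law under which all data entries are independent standard normal variables.

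**Theorem 2.**

1. *Fix $\varsigma>0$. Suppose that $\tau_X\ge2$, $p\ge n^{1+\varsigma}$ and $\gamma_n=\tau_X\Delta^{-1}\sqrt{\log p/n}\le1$. For $n\ge n_0(\varsigma)$, every estimator has $\mathrm{Err}_1\ge c(\varsigma)\gamma_n$ with probability at least $1/2$ under some law in $\mathcal P$. The same holds with $X$ and $Y$ exchanged.*

2. *Let $s_X=\lfloor\tau_X^2\rfloor<\sqrt p$, $s_Y=\lfloor\tau_Y^2\rfloor<\sqrt q$ and $D\le2n$. Suppose that*
$$\vartheta=\frac{nD\Delta^2}{s_Xs_Y\log(p/s_X^2)\log(q/s_Y^2)}\le\frac12.$$
*There is a mixture $P_1$ of the $n$-sample laws from $\mathcal P$ such that every polynomial $\varphi$ of degree at most $D$ in the data satisfies*
$$|E_1\varphi-E_0\varphi|\le4\vartheta\{\operatorname{var}_0(\varphi)\}^{1/2}.$$

Part 1 is the standard construction, as in Chen et al. (2013) and Gao et al. (2015), and is included for completeness. It shows that the first rate in Corollary 1 cannot be improved. At $m\asymp\min(\tau_X,\tau_Y)^2$, condition (9) only asks that this rate be small.

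Part 2 uses the type of calculation found in Laha and Mukherjee (2021). For sparse principal components, d'Orsi et al. (2020) also tracked the logarithmic factors. Suppose that both logarithms in $\vartheta$ are of order $\log(p+q)$, and take $D\asymp m\log(p+q)$. Then $\vartheta\to0$ whenever $n$ is of smaller order than the right side of (9). Degree $D$ is a common proxy for running time exponential in $D$ (Kunisky et al., 2019). This is evidence that (9) is the correct tradeoff, but it is not a lower bound for all algorithms.

## 4 | DISCUSSION

Iterative penalized least squares attains the optimal $\ell_1$ rate without any condition on the eigenvalues of the covariance matrices. The same output attains the faster rate for exact sparsity when the smallest eigenvalues are bounded below. The proof uses the initial value only through the inequality $f_k\ge\rho_k-\Delta/4$, so any cheaper start that reaches this level has the same guarantee.

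Our bounds concern both directions of a pair together and require distinct leading correlations. In their more restrictive model, Gao et al. (2017) allow ties and obtain a separate rate for each set of variables. Those features are not recovered here. We do not claim that the factor $\Gamma^2$ in (6), or the factor $(\log n)^{3/2}$ under (A1b), is necessary. The technical conditions of Mai and Zhang (2019) are in an online supplement that we have not consulted, so our comparison is with the model and conclusion stated in their article.

## REFERENCES

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* 37, 1705–1732.

Brugiapaglia, S., Dirksen, S., Jung, H. C., and Rauhut, H. (2021). Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Applied and Computational Harmonic Analysis* 53, 231–269. arXiv:2005.06994.

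Chen, M., Gao, C., Ren, Z., and Zhou, H. H. (2013). Sparse CCA via precision adjusted iterative thresholding. arXiv:1311.6186.

Ding, Y., Kunisky, D., Wein, A. S., and Bandeira, A. S. (2019). Subexponential-time algorithms for sparse PCA. arXiv:1907.11635.

d'Orsi, T., Kothari, P. K., Novikov, G., and Steurer, D. (2020). Sparse PCA: Algorithms, adversarial perturbations and certificates. arXiv:2011.06585.

Gao, C., Ma, Z., Ren, Z., and Zhou, H. H. (2015). Minimax estimation in sparse canonical correlation analysis. *Annals of Statistics* 43, 2168–2197.

Gao, C., Ma, Z., and Zhou, H. H. (2017). Sparse CCA: Adaptive estimation and computational barriers. *Annals of Statistics* 45, 2074–2101.

Gao, S. and Ma, Z. (2023). Sparse GCA and thresholded gradient descent. *Journal of Machine Learning Research* 24, 1–61.

Guan, L. (2022). ℓ₁-norm constrained multi-block sparse canonical correlation analysis via proximal gradient descent. arXiv:2201.05289.

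Holtzman, G., Soffer, A., and Vilenchik, D. (2020). A greedy anytime algorithm for sparse PCA. *Conference on Learning Theory*.

Kunisky, D., Wein, A. S., and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Laha, N. and Mukherjee, R. (2021). On support recovery with sparse CCA: Information theoretic and computational limits. arXiv:2108.06463.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research* 16, 559–616.

Mai, Q. and Zhang, X. (2019). An iterative penalized least squares approach to sparse canonical correlation analysis. *Biometrics* 75, 734–744.

Novikov, G. (2023). Sparse PCA beyond covariance thresholding. arXiv:2302.10158.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields* 166, 1175–1194.

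Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Tan, K. M., Wang, Z., Liu, H., and Zhang, T. (2018). Sparse generalized eigenvalue problem: Optimal statistical rates via truncated Rayleigh flow. *Journal of the Royal Statistical Society B* 80, 1057–1086.

Vu, V. Q., Cho, J., Lei, J., and Rohe, K. (2013). Fantope projection and selection: A near-optimal convex relaxation of sparse PCA. *Advances in Neural Information Processing Systems*, 2670–2678.

Wu, Z., Rousseau, C., Tuzhilina, E., and Donnat, C. (2025). Efficient canonical correlation analysis with sparsity. arXiv:2507.11160.

Xu, M., Wang, J., and Eldar, Y. C. (2026). Beyond the flat-spike: Adaptive sparse CCA for decaying and unbalanced signals. arXiv:2604.16435.

## SUPPORTING INFORMATION

Throughout, $C$ is a numerical constant that may change between occurrences, $e_i$ is a standard basis vector, and
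$$G(u,v)=\langle u,v\rangle_n-\langle u,v\rangle.$$

### Appendix A | Preliminary results

**Proof of Lemma 1.** There is a subgradient $z$ of the $\ell_1$ norm at $\check\beta$ such that
$$S_k(\alpha,b)=\langle\check\beta,b\rangle_n+\lambda z^{\mathrm T}b\quad\text{for all }b.\tag{A.1}$$
Hence $f_k(\alpha,\beta)+\lambda\|\alpha\|_1\le\langle\check\beta,\beta\rangle_n\le\|\check\beta\|_n$, which proves the first claim. Also $f_k(\alpha,\beta^+)+\lambda\|\alpha\|_1=\|\check\beta\|_n$. Subtract, and use $1-\langle\beta^+,\beta\rangle_n=\|\beta^+-\beta\|_n^2/2$. ∎

We use Maurey's argument in the following form. Given $w\ne0$ and an integer $j\ge1$, let $v$ be a sum of $j$ independent vectors, each equal to $\operatorname{sign}(w_i)e_i$ with probability $|w_i|/\|w\|_1$. Then $v$ is an integer vector with $\|v\|_1\le j$, and
$$w=\frac{\|w\|_1}{j}Ev,\qquad E\|v\|^2\le\frac{j^2\|w\|^2}{\|w\|_1^2}+j\max_i\|e_i\|^2.\tag{A.2}$$
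The inequality also holds for the sample seminorm.

For $k\le K$ define
$$T_ka=\rho_k^{-1}\sum_{l\ge k}\rho_l\langle a,\alpha_l^*\rangle\beta_l^*.$$
Then $\|T_ka\|\le\|a\|$ and $\rho_1\langle T_1a,b\rangle=\langle a,b\rangle$.

Under (A1a), for the purpose of the analysis only, append to $Z$ the $Kq$ variables $X^{\mathrm T}T_ke_i$. The extended vector still satisfies (A1a) and has dimension $p_0\le(p+q)^2$. The variable $X^{\mathrm T}T_ka$ has coefficient vector $a$ on the appended coordinates. Thus, under (A1a), the bounds below apply to $T_ka$ with $\|a\|_1$ in place of $\|T_ka\|_1$. Under (A1b) nothing is appended, and $p_0=p+q$.

The next lemma is of a standard type. See Oliveira (2016) for a similar use of Maurey's argument.

**Lemma 2.** *Let $\epsilon\ge\sqrt{\log(p+q)/n}$. Put $\eta=C_1\sigma^2\epsilon$ under (A1a) and $\eta=C_1\sigma^2(\log n)^{3/2}\epsilon$ under (A1b), where $C_1\ge2$ is a large numerical constant. Suppose $\eta\le1$, and write $\|w\|_+=\|w\|+\eta\|w\|_1$. With probability at least $1-e^{-n\epsilon^2}$, for all $u,v,w$,*
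$$\big|\|w\|_n-\|w\|\big|\le\eta\|w\|_1,\tag{A.3}$$
$$|G(u,v)|\le2\eta\big(\|u\|_1\|v\|_++\|u\|_+\|v\|_1\big).\tag{A.4}$$

**Proof.** Inequality (A.3) gives $|G(w,w)|\le2\eta\|w\|_1\|w\|_+$. Scaling to $\|u\|_+=\|v\|_+=1$ and polarizing gives (A.4). It remains to prove (A.3).

Suppose that, for some $0<\theta\le\min(1,\theta')$,
$$|G(w,w)|\le\theta'\|w\|_1\quad\text{whenever }\max(\|w\|,\theta\|w\|_1)=1.\tag{A.5}$$
Then (A.3) holds with $\theta'$ in place of $\eta$. Indeed, its left side is at most $|G(w,w)|$ if $\|w\|=1$. It is at most $|G(w,w)|^{1/2}\le\theta'/\theta$ if $\theta\|w\|_1=1$. Note that the vectors in (A.5) satisfy $1\le\|w\|_1\le1/\theta$.

*Case (A1a).* Take $\theta=\epsilon$. There are at most $(2p_0+1)^j$ integer vectors of $\ell_1$ norm at most $j$. Bernstein's inequality and a union bound show that, with the required probability,
$$|G(v,v')|\le C\sigma^2\sqrt j\,\epsilon\,\|v\|\|v'\|$$
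for all $j\le2/\epsilon^2$ and all such vectors $v,v'$. For $w$ as in (A.5), take $j=\lceil\|w\|_1^2\rceil$ and independent copies $v,v'$ from (A.2). Then
$$G(w,w)=(\|w\|_1/j)^2\,EG(v,v'),\qquad(\|w\|_1/j)^2\,E\|v\|^2\le2.$$
So (A.5) holds with $\theta'=C\sigma^2\epsilon$.

*Case (A1b).* We use Theorem 1.1 of Brugiapaglia et al. (2021), which provides numerical constants $\kappa_0,c_0,c_1$ with the following property. Consider $n$ independent copies of a vector in $\mathbb R^{p_0}$ with coordinates bounded by $B$, and define $G$ and $\|\cdot\|$ from its second moments. Let $\mathcal T\subset\{w:\|w\|_1\le r\}$ and $0<\delta<\kappa_0$, and suppose that
$$n\ge c_0B^2r^2\delta^{-2}\log(ep_0)\log^2(r^2B^2/\delta).$$
Then, with probability at least $1-2\exp\{-n\delta^2/(rB)^2\}$,
$$\sup_{\mathcal T}|G(w,w)|\le c_1\delta\big(1+\sup_{\mathcal T}\|w\|^2\big).$$

Apply this to the truncated variables $Z_j1\{|Z_j|\le B\}$ with $B=\sigma\sqrt{2\log n}$. Take $\theta=C\sigma(\log n)^{3/2}\epsilon$ with $C$ large. For each $r\in\{1,2,4,\ldots\}$ with $r\le2/\theta$, use
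$$\mathcal T=\{w:\|w\|_1\le r,\ \|w\|\le1\},\qquad\delta=\kappa_0\theta r/4.$$
Since $1\le r^2B^2/\delta\le n$, the sample size condition holds. The failure probabilities sum to at most $e^{-n\epsilon^2}/2$. Thus the truncated vector satisfies (A.5) with $\theta'=C\theta$.

The remainders $W_j=Z_j1\{|Z_j|>B\}$ satisfy $E\exp\{W_j^2/(2\sigma^2)\}\le1+2/n$. Hence $EW_j^2\le4\sigma^2/n$. By Chernoff's bound, the sample second moments of all the $W_j$ are at most $C\sigma^2\epsilon^2$, except with probability $e^{-n\epsilon^2}/2$. The population and sample root mean squares of $w^{\mathrm T}W$ are then at most $C\sigma\epsilon\|w\|_1$. The triangle inequality gives (A.3). ∎

### Appendix B | Proof of Theorem 1

Set $C_0=LC_1$, so that $\lambda=L\eta$. We choose the numerical constant $L\ge20$ large, and then $c$ small. The constants $C$ depend on neither. Put
$$\gamma=\lambda\tau/\Delta,\qquad\delta=\sqrt c\,\Delta.$$
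We will repeatedly use
$$\Gamma^2\gamma\le c,\qquad K\le\Gamma,\qquad\eta\tau\le\gamma\Delta,\qquad n^{-1/2}\le\eta\le\lambda\le c.$$
The argument is deterministic on the event of Lemma 2.

**The induction.** Let $\omega_1=0$ and
$$\omega_l=\max_{j<l}\max\big\{|\langle\widehat\alpha_l,\widehat\alpha_j\rangle_n|,\ |\langle\widehat\beta_l,\widehat\beta_j\rangle_n|\big\}.$$
Fix $k\le K$. Assume that the steps below have been carried out for every $l<k$, and have given
$$\|\widehat\alpha_l\|_1+\|\widehat\beta_l\|_1\le5\tau,\qquad\mathrm{Err}_l\le8\gamma,\qquad\rho_l\omega_l\le156\lambda\tau.\tag{B.1}$$
Choose the signs of the true pairs so that $\mathrm{Err}_l$ is attained at $\chi=1$. We record three consequences for $l<k$.

By (1) and (A.4), $|\widehat\rho_l-\rho_l|\le C(\eta\tau+\rho_l\sqrt\gamma+\rho_1\gamma)$. Here $K\ge2$, so $\rho_1\le\Gamma\Delta$. Together with (A.3), this gives
$$\|\widehat\alpha_l-\alpha_l^*\|_n+\|\widehat\beta_l-\beta_l^*\|_n\le C\sqrt\gamma,\qquad|\widehat\rho_l-\rho_l|\le C\rho_l\sqrt\gamma.\tag{B.2}$$
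In particular $0\le\widehat\rho_l\le\min(1,2\rho_l)$ and $\sum_{l<k}\widehat\rho_l\le2\Gamma\Delta$.

Since $K\omega_l\le156K\gamma\le1$, the sample Gram matrices of $\{\widehat\alpha_l\}_{l<k}$ and $\{\widehat\beta_l\}_{l<k}$ have operator norm at most two. Therefore
$$\Big\|\sum_{l<k}\widehat\rho_l\langle a,\widehat\alpha_l\rangle_n\widehat\beta_l\Big\|_n\le2\|a\|_n,\qquad|S_k(a,b)|\le3\|a\|_n\|b\|_n.\tag{B.3}$$
The last bound in (B.1) also gives
$$|S_l(\widehat\alpha_l,\widehat\beta_l)-\widehat\rho_l|\le2\Gamma\Delta\omega_l^2\le\lambda\tau,\qquad\sum_{l<k}\widehat\rho_l\omega_l\le\Delta/4.\tag{B.4}$$

**Step 1. The initial value satisfies $f_k\ge\rho_k-\Delta/4$.**

It suffices to prove this for one candidate. Assume $\tau_Y\le\tau_X$. Otherwise exchange $X$ and $Y$ in this step and in the definition of $T_k$. Take $\iota=0$ under (A1a) and $\iota=1$ under (A1b).

*A feasible point.* Let $\tilde\alpha=\alpha_k^*/\|\alpha_k^*\|_n$ and $\tilde\beta=\beta_k^*/\|\beta_k^*\|_n$. Both denominators are within $\eta\tau$ of one, and $\|e_i\|_n^2\le2$ for all $i$. By (A.2) with $j=m$, we can write $\tilde\alpha=D_Y\tilde\xi_Y$ with
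$$\|\tilde\xi_Y\|_1\le\frac{\|\tilde\alpha\|_1}{m}E(m+\|v\|_n^2)^{1/2}\le\Big(1+\frac{3\|\tilde\alpha\|_1^2}{m}\Big)^{1/2}\le\frac{3\tau_Y}{\sqrt m}.$$
Similarly $\tilde\beta=D_X\tilde\xi_X$ with $\|\tilde\xi_X\|_1\le3\tau_X/\sqrt m$.

The rank-one matrix formed from $(\tilde\xi_Y,\tilde\xi_X)$ has trace at most $18\tau^2\le n$, so it is feasible in (4). Its penalty is at most $27\lambda\tau_X\tau_Y/\sqrt m\le27c\Delta$. For $l<k$, both $|\langle\tilde\alpha,\widehat\alpha_l\rangle_n|$ and $|\langle\tilde\beta,\widehat\beta_l\rangle_n|$ are at most $C\sqrt\gamma$. Hence $S_k(\tilde\alpha,\tilde\beta)\ge\rho_k-C\Gamma\Delta\gamma$.

Let $M$ be the computed solution, and write $P=P(M)$. Let $(\xi_Y,\xi_X)$ be an auxiliary random vector with second moment matrix $M$. Put $a=D_Y\xi_Y$ and $b=D_X\xi_X$, and let $\mathbb E$ denote expectation over this vector only. We have shown that
$$\mathbb E\|a\|_n^2\le1,\qquad\mathbb E\|b\|_n^2\le1,\qquad\mathbb ES_k(a,b)-\lambda P\ge\rho_k-C\delta>0.\tag{B.5}$$
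By (B.3), $\lambda P\le3$.

*An identity.* Let the subscript $\circ$ denote the sample inner product under (A1a), and the population inner product under (A1b). Expanding the squares and using (1) shows that, for any $a,b$,
$$\frac{\rho_k}2\big(\|a\|_n^2+\|b\|_n^2\big)-S_k(a,b)=\Phi(a,b)+N(a,b)-H(a,b),\tag{B.6}$$
where
$$\Phi=\frac{\rho_k}2\big\{\|b-T_ka\|_\circ^2+\|a\|^2-\|T_ka\|^2\big\},$$
$$H=\sum_{l<k}\big\{\rho_l\langle a,\alpha_l^*\rangle\langle\beta_l^*,b\rangle_\circ-\widehat\rho_l\langle a,\widehat\alpha_l\rangle_n\langle\widehat\beta_l,b\rangle_n\big\},$$
$$N=\begin{cases}\frac{\rho_k}2\{G(a,a)-G(T_ka,T_ka)\}-G(a,b)+\rho_1G(T_1a,b)&\text{under (A1a)},\\[3pt]\frac{\rho_k}2\{G(a,a)+G(b,b)\}-G(a,b)&\text{under (A1b)}.\end{cases}$$
Since $1-\rho_{k+1}^2/\rho_k^2\ge\Delta/\rho_k$, the quadratic form $\Phi$ satisfies
$$\Phi(a,b)\ge\frac\Delta2\big(\|a\|^2-\langle a,\alpha_k^*\rangle^2\big)\ge0.\tag{B.7}$$

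*The terms $N$ and $H$.* Each column of $D_Y$ or $D_X$ has $\ell_1$ norm at most $\sqrt m$ and $\|\cdot\|_+$ norm at most two. By (A.4), $N$ is therefore a quadratic form in $(\xi_Y,\xi_X)$ with coefficients bounded by $C\eta\sqrt m$. Under (A1a) it has no term that is quadratic in $\xi_X$. In both cases,
$$|\mathbb EN(a,b)|+|\mathbb EG(a,a)|\le C\eta P.\tag{B.8}$$

For a scalar random variable $\zeta$ with $\mathbb E\zeta^2\le1$, let $a_\zeta=\mathbb E(\zeta a)$. The Cauchy–Schwarz inequality gives
$$\|a_\zeta\|_n\le1,\qquad\|a_\zeta\|_1\le(m\|M_{YY}\|_1)^{1/2}\le(\tau P)^{1/2}.$$
Thus $\eta\|a_\zeta\|_1\le C\sqrt\gamma$, and (A.4) gives $|G(a_\zeta,\alpha_l^*)|\le C\sqrt\gamma$. Taking the supremum over $\zeta$, we obtain
$$\mathbb EG(a,\alpha_l^*)^2\le C\gamma\qquad(l\le k).\tag{B.9}$$
Under (A1b) we have $\iota=1$, so the same bound holds for $G(b,\beta_l^*)$.

Combining this with (B.2), for $l<k$ both differences
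$$\langle a,\alpha_l^*\rangle-\langle a,\widehat\alpha_l\rangle_n,\qquad\langle\beta_l^*,b\rangle_\circ-\langle\widehat\beta_l,b\rangle_n$$
have root mean square at most $C\sqrt\gamma$. The factors $\langle a,\widehat\alpha_l\rangle_n$ and $\langle\widehat\beta_l,b\rangle_n$ have root mean square at most one. Hence
$$|\mathbb EH(a,b)|\le C\sqrt\gamma\sum_{l<k}\rho_l\le C\delta.\tag{B.10}$$
Take expectations in (B.6), and use (B.5), (B.8) and (B.10). For large $L$, the term $C\eta P$ is at most $\lambda P/2$. We conclude that
$$\mathbb E\Phi(a,b)+\rho_k\big(1-\mathbb E\|a\|_n^2\big)+\lambda P\le C\delta.\tag{B.11}$$

*Rounding.* Let $\nu\le1$ be the eigenvalue belonging to $e$ in (5). By (B.7), (B.8) and (B.11), $\mathbb E\langle a,\alpha_k^*\rangle^2\ge1-C\sqrt c$. Then (B.9) gives
$$\nu\ge\mathbb E\langle a,\tilde\alpha\rangle_n^2\ge1-C\sqrt c.$$
Put $\zeta_0=g^{\mathrm T}\xi_Y$. Then $\mathbb E\zeta_0^2=\nu$ and $(a_0,b_0)=\mathbb E\{\zeta_0(a,b)\}$. Since $n^{-1/2}\mathbf Ya_0=\nu e$ and $\|g\|_\infty\le1$,
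$$\|a_0\|_n=\nu,\qquad\|b_0\|_n\le1,\qquad\|a_0\|_1+\|b_0\|_1\le P.$$

The absolute value of any linear functional at $(a_0,b_0)$ is at most its root mean square at $(a,b)$. It follows that $\Phi(a_0,b_0)\le\mathbb E\Phi(a,b)\le C\delta$, and that the proof of (B.10) gives $|H(a_0,b_0)|\le C\delta$. By (A.4), $|N(a_0,b_0)|\le C\eta P\le C\delta$. So (B.6) yields
$$S_k(a_0,b_0)\ge\rho_k\|a_0\|_n\|b_0\|_n-C\delta.$$

The bound on $\Phi$ also gives
$$\|b_0-T_ka_0\|_\circ^2+\|a_0\|^2-\|T_ka_0\|^2\le C\sqrt c.$$
By (A.3), the sample and population seminorms differ by at most $\eta P$ for $a_0$ and $b_0$, and under (A1a) also for $T_ka_0$. Hence $\|a_0\|_n,\|b_0\|_n\ge1/2$ for small $c$. The normalized candidate has
$$f_k\ge\rho_k-C\delta-2\lambda P\ge\rho_k-\Delta/4.$$

**Step 2. Termination and approximate stationarity.**

By Lemma 1, every iterate is well defined and has $f_k\ge\rho_k-\Delta/4\ge3\Delta/4$. Each iteration that does not stop increases $f_k$ by at least $3\Delta/(8n)$. Since $f_k\le3$, there are at most $1+8n/\Delta$ iterations.

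Write $(\alpha,\beta)$ for the output, and set
$$\mu=S_k(\alpha,\beta),\qquad\ell=\tau+\|\alpha\|_1+\|\beta\|_1.$$
Then $\rho_k-\Delta/4\le\mu\le3$ and $\lambda\ell\le4$. In particular $\eta\ell\le1/5$ and $\|\alpha\|_+,\|\beta\|_+\le2$.

By (A.1), the stopping rule and (B.3), there are $\mu_X\in[\rho_k-\Delta/4,\,3]$ and a subgradient $z$ of the $\ell_1$ norm at $\beta$ such that
$$|S_k(\alpha,b)-\mu_X\langle\beta,b\rangle_n-\lambda z^{\mathrm T}b|\le3\eta\|b\|_n\quad\text{for all }b.\tag{B.12}$$
Taking $b=\beta$ shows that $|\mu-\mu_X|\le\lambda\|\beta\|_1+3\eta$. Therefore
$$|S_k(\alpha,b)-\mu\langle\beta,b\rangle_n|\le\lambda\big(\|b\|_1+\ell\|b\|_n\big).\tag{B.13}$$
Both inequalities have counterparts with $X$ and $Y$ exchanged.

**Step 3. Near orthogonality to the earlier pairs.**

Let $j<k$. The counterpart of (B.13) at stage $j$, with (B.1) and (B.4), gives
$$|S_{j+1}(\alpha,\widehat\beta_j)|=|S_j(\alpha,\widehat\beta_j)-\widehat\rho_j\langle\alpha,\widehat\alpha_j\rangle_n|\le\lambda(\|\alpha\|_1+7\tau)\le7\lambda\ell.$$
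Moreover,
$$|S_k(\alpha,\widehat\beta_j)-S_{j+1}(\alpha,\widehat\beta_j)|\le\omega_k\sum_{j<l<k}\widehat\rho_l\omega_l\le\Delta\omega_k/4.$$
Now (B.13) with $b=\widehat\beta_j$ gives $\mu|\langle\beta,\widehat\beta_j\rangle_n|\le13\lambda\ell+\Delta\omega_k/4$. The same bound holds for $\mu|\langle\alpha,\widehat\alpha_j\rangle_n|$. Since $\mu-\Delta/4\ge\rho_k/2$,
$$\rho_k\omega_k\le26\lambda\ell.\tag{B.14}$$

Define $d=\sum_{l<k}\widehat\rho_l\langle\alpha,\widehat\alpha_l\rangle_n\widehat\beta_l$, so that $S_k(\alpha,b)=\langle\alpha,b\rangle_n-\langle d,b\rangle_n$. The absolute coefficients in this sum add to at most $52\Gamma\lambda\ell$. With (B.1) and (B.3), this gives
$$\|d\|_n\le\min(2,\,52\Gamma\lambda\ell),\qquad\|d\|_1\le260\Gamma\lambda\tau\ell\le\ell.\tag{B.15}$$

**Step 4. The error outside the first $k$ true pairs.**

Put $x_l=\langle\alpha,\alpha_l^*\rangle$ and $y_l=\langle\beta,\beta_l^*\rangle$, and let
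$$\bar\alpha=\sum_{l\le k}x_l\alpha_l^*,\qquad\bar\beta=\sum_{l\le k}y_l\beta_l^*,\qquad u=\alpha-\bar\alpha,\qquad v=\beta-\bar\beta.$$
Write $w=(\alpha,\beta)$, $\bar w=(\bar\alpha,\bar\beta)$, $h=w-\bar w$ and $r^2=\|u\|^2+\|v\|^2$. For $l<k$,
$$|x_l|\le\omega_k+|G(\alpha,\widehat\alpha_l)|+\|\alpha\|\|\widehat\alpha_l-\alpha_l^*\|\le C(\lambda\ell/\Delta+\sqrt\gamma),\tag{B.16}$$
and likewise for $y_l$. Consequently,
$$\|\bar w\|_1\le4\tau+CK(\gamma\ell+\sqrt\gamma\,\tau)\le4\tau+\ell/100,\qquad\|h\|_1\le5\ell,\qquad r\le3.\tag{B.17}$$

We apply (B.12) with $b=v$. By the definition of $v$ and (1),
$$\langle\beta,v\rangle=\|v\|^2,\qquad\langle\alpha,v\rangle\le\rho_{k+1}\|u\|\|v\|,\qquad z^{\mathrm T}v\ge\|\beta\|_1-\|\bar\beta\|_1.$$
Since $\langle\beta_l^*,v\rangle=0$ for $l<k$, we also have
$$|\langle d,v\rangle|\le52\Gamma\lambda\ell\sqrt{8\gamma}\,\|v\|\le\eta\ell\|v\|$$
when $c$ is small relative to $L^{-2}$. By (A.3), (A.4) and (B.15),
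$$|G(\alpha,v)|+|G(\beta,v)|+|G(d,v)|+\eta\|v\|_n\le C\eta\big(\ell\|v\|+\|v\|_1\big).$$
Thus
$$\mu_X\|v\|^2-\rho_{k+1}\|u\|\|v\|\le\lambda\big(\|\bar\beta\|_1-\|\beta\|_1\big)+C\eta\big(\ell\|v\|+\|v\|_1\big).$$
Add the corresponding inequality for $u$. For large $L$,
$$\tfrac34\Delta r^2\le\lambda\big(\|\bar w\|_1-\|w\|_1\big)+\frac\lambda{100}\big(\ell r+\|h\|_1\big).\tag{B.18}$$
By (B.17) and $\|w\|_1=\ell-\tau$, the right side is at most $5\lambda\tau-0.9\lambda\ell$. Hence
$$\ell\le6\tau,\qquad r^2\le7\gamma.$$
Together with (B.14), this proves the first and third parts of (B.1) at stage $k$.

**Step 5. The error within the first $k$ true pairs.**

For $l\le k$, apply (B.13) to $\beta_l^*$ and its counterpart to $\alpha_l^*$. Using (1), (A.4), (B.15) and $\ell\le6\tau$, we find
$$|\rho_l-\mu|\,(|x_l|+|y_l|)\le|\rho_lx_l-\mu y_l|+|\rho_ly_l-\mu x_l|\le C\Gamma\lambda\tau.\tag{B.19}$$
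By (A.3) and (B.16),
$$x_k^2=\|\alpha\|^2-\|u\|^2-\sum_{l<k}x_l^2\ge1-CK\gamma\ge\tfrac12,\tag{B.20}$$
and likewise for $y_k$. So (B.19) at $l=k$ shows that $|\rho_k-\mu|\le\Delta/2$ and that $x_k,y_k$ have the same sign. We may take this sign to be positive.

For $l<k$ we now have $\rho_l-\mu\ge(k-l)\Delta/2$, so (B.19) gives
$$|x_l|+|y_l|\le\frac{C\Gamma\gamma}{k-l}.\tag{B.21}$$
Therefore $\sum_{l<k}(x_l^2+y_l^2)\le C\Gamma^2\gamma^2\le\gamma$. The identity in (B.20) then gives $|1-x_k|+|1-y_k|\le C\gamma$. By orthogonality,
$$\mathrm{Err}_k\le r^2+C\Gamma^2\gamma^2\le8\gamma.\tag{B.22}$$
This completes the induction and proves part 1.

**Step 6. Part 2.**

Let $I$ index the $s$ entries of $(\alpha_k^*,\beta_k^*)$ of largest magnitude. The triangle inequality gives
$$\|\bar w\|_1-\|w\|_1\le2\|h_I\|_1-\|h\|_1+2\|\bar w_{I^c}\|_1.$$
The eigenvalue bound gives $\|h_I\|_1\le r\sqrt{s/\kappa}$. By (B.21), $\|\bar w_{I^c}\|_1\le2R_k(s)+C\Gamma^2\gamma\tau$. Substituting in (B.18),
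$$\tfrac34\Delta r^2\le\lambda\big(2\sqrt{s/\kappa}+\tau\big)r+4\lambda R_k(s)+C\Delta\Gamma^2\gamma^2.$$
Solving this quadratic inequality and using (B.22) proves (8). ∎

### Appendix C | Proofs of Corollary 1 and Theorem 2

**Proof of Corollary 1.** By (A2), $\tau\le\tau_X\tau_Y/\sqrt m$. So (9) implies both conditions in (6), and (7) gives the first bound. In the sparse case, $\kappa\le1$ and $\|\beta_k^*\|_1^2\le s_X\|\beta_k^*\|_2^2\le s_X/\kappa$, and similarly for $\alpha_k^*$. Apply (8) with $s=s_X+s_Y$. ∎

**Proof of Theorem 2, part 1.** Let $\theta=c_2\gamma_n/\tau_X$, where $c_2\le1$ will depend on $\varsigma$, and let $s=\lfloor\tau_X/(2\theta)\rfloor$. Then
$$c_2\gamma_n/4\le s\theta^2\le1/2,$$
and $1\le s\le n$ for large $n$. For each set $I\subset\{2,\ldots,p\}$ of size $s$, take
$$\alpha=e_1,\qquad\beta_I=(1-s\theta^2)^{1/2}e_1+\theta\sum_{i\in I}e_i.$$
Since $\|\beta_I\|_1\le1+\tau_X/2\le\tau_X$, the resulting laws belong to $\mathcal P$.

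The Varshamov–Gilbert bound provides a family of such sets with pairwise symmetric differences at least $s/2$ and log-cardinality at least $c_3(\varsigma)s\log p$. The vectors $\beta_I$ are nonnegative, so their squared distances are at least $s\theta^2/2$ even after a change of sign. The Kullback–Leibler divergence between two of the $n$-sample laws is
$$\frac{n\Delta^2\|\beta_I-\beta_{I'}\|_2^2}{2(1-\Delta^2)}\le\frac43c_2^2s\log p.$$
For small $c_2$ and large $n$, Fano's inequality gives the claim. ∎

**Proof of Theorem 2, part 2.** Take $s_X$ disjoint blocks of $\lfloor p/s_X\rfloor$ coordinates. In each block, independently choose one coordinate and one sign uniformly, and give $\beta$ the value $\pm s_X^{-1/2}$ there. All other entries are zero. Draw $\alpha$ independently in the same way. This defines $P_1$.

For an independent copy $(\alpha',\beta')$, put $U_X=s_X\beta^{\mathrm T}\beta'$ and $U_Y=s_Y\alpha^{\mathrm T}\alpha'$. Let $t_X=\log(p/s_X^2)$ and $t_Y=\log(q/s_Y^2)$. The variable $U_X$ is symmetric, and
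$$E\cosh(t_XU_X)=\Big(1+\frac{\cosh t_X-1}{\lfloor p/s_X\rfloor}\Big)^{s_X}\le\exp(s_X^2e^{t_X}/p)=e.$$
Its odd moments therefore vanish, and $EU_X^j\le e\,j!/t_X^j$ for even $j$. The same holds for $U_Y$ with $t_Y$.

Let $h_j$ be the orthonormal Hermite polynomials. By Mehler's formula, the likelihood ratio of one observation, given $(\alpha,\beta)$, is
$$\sum_{j\ge0}\Delta^jh_j(\alpha^{\mathrm T}Y)h_j(\beta^{\mathrm T}X).$$
Under $P_0$, the $j$th term has degree $2j$ and is orthogonal to every polynomial of lower degree. Its inner product with the corresponding term for $(\alpha',\beta')$ is $\{\Delta^2(\alpha^{\mathrm T}\alpha')(\beta^{\mathrm T}\beta')\}^j$.

Let $\Lambda$ be the projection of $dP_1/dP_0$ onto the polynomials of degree at most $D$ in $L^2(P_0)$. Multiplying over the observations gives
$$E_0(\Lambda-1)^2=\sum_{1\le j\le D/2}\binom{n+j-1}{j}\frac{\Delta^{2j}\,EU_X^j\,EU_Y^j}{(s_Xs_Y)^j}.$$
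For $j\le D/2\le n$, we have $\binom{n+j-1}{j}\le(2n)^j/j!$ and $j!\le(D/2)^j$. Hence
$$E_0(\Lambda-1)^2\le e^2\sum_{j=2,4,\ldots}\vartheta^j\le16\vartheta^2.$$
Finally, $E_1\varphi-E_0\varphi=E_0\{(\Lambda-1)(\varphi-E_0\varphi)\}$, and the Cauchy–Schwarz inequality completes the proof. ∎
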